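# A Sharp Bound on the Number of Stable Voltage Equilibria in Power Systems with Constant Power Loads and Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady-state voltages of DC networks, and of AC networks under the decoupling assumption, are the positive solutions of $(Ax)_i+b_i/x_i=w_i$, $i=1,\dots,n$. It is known that at most one solution is stable if the constant powers $b_i$ have a common sign, or if $w\ge0$. We treat arbitrary signs, assuming only that $A$ is a nonsingular M-matrix and that no $b_i$ vanishes. We prove that a network with $m$ constant power sources has at most $2^m$ stable equilibria, however many constant power loads it feeds. Neither symmetry nor hyperbolicity is needed. The bound is attained by symmetric radial networks whenever there are at least as many loads as sources. The exponent can be lowered by discarding sources that pass an algebraic test, and all of them pass if $w\ge0$. The proof counts complex solutions in a product of half-planes. It also yields a continuation procedure with at most $2^m$ paths that, for almost every choice of an auxiliary parameter, reaches all stable equilibria.

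## I. Introduction

A power system with several stable steady states may survive a disturbance and still settle at the wrong voltages. It therefore matters how many such states there can be, and which devices create them. For DC microgrids, multi-terminal high-voltage DC (MT-HVDC) networks and the decoupled reactive power flow of AC networks, this is a question about one ordinary differential equation (ODE),
$$\dot x=-Ax-\operatorname{stack}(b_i/x_i)+w .$$
Here $x$ collects the voltages, $A$ describes lines and shunts, and $w$ accounts for fixed voltages and constant currents. Node $i$ is a constant power *load* if $b_i>0$, and a constant power *source* if $b_i<0$.

Matveev, Machado, Ortega, Schiffer and Pyrkin [1] analyzed this ODE when $A$ is symmetric and positive definite with non-positive off-diagonal entries, and all equilibria are hyperbolic. Their main result [1, Prop. II.1] says that either every trajectory collapses, or there are finitely many equilibria and a greatest one, which is stable. If all $b_i$ have the same sign, no other equilibrium is stable.

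Jeeninga, De Persis and van der Schaft [2], [3] removed the conditions on the signs of $b$ and on hyperbolicity for symmetric networks with $w\ge0$. Constant current loads, however, can make entries of $w$ negative. For networks with such loads, Taheri and Kekatos [4] proved uniqueness in a ball when the constant powers are small. Nguyen and Turitsyn [5] observed several stable states in a different, fully coupled AC model under reversed power flow. For the above ODE with arbitrary signs, we know of no earlier bound on the number of stable equilibria that is independent of the size of the network.

This paper establishes the following facts for a nonsingular M-matrix $A$, nonzero $b_i$ and arbitrary $w$.

**C1.** With $m$ sources there are at most $2^{m_*}\le2^m$ stable equilibria, where $m_*$ is defined by explicit inequalities on the data. The bound also covers marginally stable equilibria. One has $m_*=0$ if there are no sources or if $w\ge0$, and in further cases as well.

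**C2.** The value $2^m$ is attained if there are at least $m$ loads. No bound in terms of the number of loads alone exists.

**C3.** For almost every value of an auxiliary parameter, all stable equilibria are among the end points of $2^{m_*}$ smooth paths with explicit initial points.

The alternative between collapse and a greatest equilibrium also holds in this generality. For that part we follow the monotonicity arguments of [1].

The idea behind C1 is that a small imaginary perturbation of $w$ moves every stable equilibrium into a product of upper half-planes, where the solutions can be counted exactly. This has precedents elsewhere. Without sources, our equation is a form of the quadratic vector equation of random matrix theory, whose solution in the upper half-planes is known to be unique [6], [7]. In one variable, related counts belong to the theory of generalized Nevanlinna functions [8]. Counting all complex power flow solutions goes back to [9], and continuation with a generic complex parameter is a standard technique [10]. The new point is that the count in the half-planes does not depend on the coupling, even when loads and sources are mixed, and that it controls the stable equilibria.

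Section II states the results. Section III applies them to power system models, Section IV works out an example, and Section V concludes. The proofs are collected in the Appendices.

**Notation.** Inequalities between vectors, and the symbols $\operatorname{Re}$ and $\operatorname{Im}$, are understood entrywise. The column with entries $p_i$ is $\operatorname{stack}(p_i)$, and $\mathbf 1$ is the all-ones vector. We write $\langle a\rangle=\max\{a,0\}$ and $\mathrm i=\sqrt{-1}$, and set
$$\mathbb H^n=\{z\in\mathbb C^n:\operatorname{Im}z>0\},\qquad \mathcal Q=\{z\in\mathbb H^n:\operatorname{Re}z>0\}.$$

## II. Analysis of the Voltage ODE

Consider, for $x>0$, the system
$$\dot x=f(x):=-Ax-\operatorname{stack}\Big(\frac{b_i}{x_i}\Big)+w, \tag{1}$$
with $A=(a_{ij})\in\mathbb R^{n\times n}$ and $b,w\in\mathbb R^n$. An *equilibrium* is a real positive zero of $f$. We denote by $m$ the number of sources and by $k=n-m$ the number of loads.

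**Assumption 1.** $A$ is a nonsingular M-matrix, that is, $a_{ij}\le0$ for $i\ne j$ and $Ah>0$ for some $h>0$. Moreover, $b_i\ne0$ for all $i$.

The matrices of [1] satisfy this assumption, by fact F1 of Appendix A. Put
$$J(x):=-\nabla f(x)=A-\operatorname{diag}(b_i/x_i^2).$$

**Definition 1.** An equilibrium $\bar x$ is *long-term stable* if all eigenvalues of $J(\bar x)$ have positive real part. It is *semi-stable* if they all have non-negative real part.

The terms follow [1], [2]. Every Lyapunov stable equilibrium of (1) is semi-stable, so it suffices to count the latter. A hyperbolic semi-stable equilibrium is long-term stable.

We address three questions.

**Q1** How many equilibria can be stable?

**Q2** Which nodes are responsible for multiple stable equilibria?

**Q3** Can all stable equilibria be found without computing all complex zeros of $f$?

### A. The scalar case

Let $n=1$, and replace $w$ by a complex number $\omega$ with $\operatorname{Im}\omega>0$. The two roots of $az+b/z=\omega$ are not real, their product is $b/a$, and their sum is $\omega/a$. This gives the first two of the following observations.

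**p.1)** For a load, exactly one root lies in the upper half-plane.

**p.2)** For a source, both do, and at most one has positive real part.

**p.3)** When $w$ becomes $w+\mathrm i s$ with small $s>0$, a long-term stable equilibrium $\bar x$ moves to $\bar x+\mathrm i s/J(\bar x)+O(s^2)$, which is in the upper half-plane.

We will see that in any network each load contributes a factor of one, and each source a factor of at most two.

### B. Exposed sources

**Definition 2.** For $\xi\ge0$, let $\pi_i(\xi)=\langle-b_i\rangle/\xi_i$ if $\xi_i>0$, and $\pi_i(\xi)=0$ if $\xi_i=0$. The vector $\xi$ is a *barrier* if
$$A\xi+w\ge\pi(\xi). \tag{2}$$
A source $i$ is *exposed* by $\xi$ if $\xi_i>0$. The number of exposed sources is $r(\xi)$, and $m_*$ is the minimum of $r(\xi)$ over all barriers.

With $h$ as in Assumption 1, the vector $\mu h$ is a barrier for all large $\mu$. Hence $m_*$ is well defined and $m_*\le m$. If $w\ge0$, then $\xi=0$ is a barrier and $m_*=0$.

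### C. Main results

**Proposition 1.** Under Assumption 1, exactly one of the following holds.

**s.1)** There are no equilibria. Every solution of (1) has a bounded maximal interval $[0,t_f)$ and a load coordinate with $x_i(t)\to0$ and $\dot x_i(t)\to-\infty$ as $t\to t_f$.

**s.2)** There are between $1$ and $2^n$ equilibria, and
$$\#\{\text{semi-stable equilibria}\}\ \le\ 2^{m_*}\ \le\ 2^m. \tag{3}$$
There is a greatest equilibrium $\bar x_{\max}$. It is semi-stable and attracts every solution with $x(0)\ge\bar x_{\max}$.

If $m=n$, there is exactly one equilibrium.

The proof is given in Appendix C. For symmetric $A$ and hyperbolic equilibria, the proposition yields [1, Prop. II.1], whose uniqueness clause consists of the cases $m=0$ and $m=n$. For $w\ge0$, it yields the uniqueness of the semi-stable equilibrium proved in [2, Thm. 3.17], now without symmetry.

The next result shows that (3) is optimal.

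**Proposition 2.** Let $k\ge1$, and let $m_1,\dots,m_k$ be non-negative integers with sum $m$. There is a system (1) with $k$ loads and $m$ sources that has at least
$$(m_1+1)(m_2+1)\cdots(m_k+1)$$
long-term stable equilibria. Its matrix $A$ satisfies Assumption 1, is symmetric and strictly diagonally dominant, and has a tree as its graph. In particular:

(i) if $k\ge m$, the largest possible number of long-term stable equilibria is exactly $2^m$;

(ii) one load and $m$ sources can produce $m+1$ long-term stable equilibria.

The proof is given in Appendix D. Long-term stable equilibria persist under small changes of the data, so no genericity assumption can exclude these examples.

### D. A procedure to find all stable equilibria

Fix a barrier $\xi$. For $\tau\in[0,1]$, $\zeta\in\mathbb C^n$ and $z\in(\mathbb C\setminus\{0\})^n$, define
$$G_i(z;\tau,\zeta):=a_{ii}z_i+\frac{b_i}{z_i}+\sum_{j\ne i}a_{ij}\big(\tau z_j-(1-\tau)\xi_j\big)-w_i-\zeta_i, \tag{4}$$
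$$\Omega:=\{z\in\mathbb H^n:\operatorname{Re}z>-\xi\}.$$
Then $G(z;1,0)=-f(z)$, whereas $G(z;0,\zeta)=0$ consists of $n$ independent quadratic equations.

**Proposition 3.** Let Assumption 1 hold and let $\xi$ be a barrier. The following statements are true for almost every $\zeta\in\mathcal Q$.

**I)** The solutions $z\in\Omega$ of
$$G\big(z;\tau,(1-\tau)\zeta\big)=0,\qquad 0\le\tau<1, \tag{5}$$
form exactly $2^{r(\xi)}$ smooth paths $z(\tau)$, along which $\partial G/\partial z$ is nonsingular.

**II)** Each path converges to a complex zero of $f$ as $\tau\to1$, and every semi-stable equilibrium is one of these limits.

**III)** Case s.2) occurs if and only if some limit is real and positive. Then $\bar x_{\max}$ is the greatest such limit.

The proof is given in Appendix C. To use the result, draw $\zeta$ at random and solve the quadratic equations at $\tau=0$. Follow the solutions that lie in $\Omega$, and test $J$ at the positive end points. Following all complex zeros would take $2^n$ paths. We make no claim about the cost of following an individual path.

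### E. Further properties

Assumption 1 remains in force. Properties P2 and P3 are proved in Appendix E.

**P1** By Definition 2, $m_*=0$ if and only if the linear constraints
$$\xi\ge0,\qquad A\xi+w\ge0,\qquad \xi_i=0\ \text{ at every source}$$
are feasible. In that case there is at most one semi-stable equilibrium, whatever the magnitudes of the $b_i$.

**P2** A system with the largest possible number $2^n$ of equilibria has exactly $2^m$ long-term stable ones.

**P3** Subtract from each $f_i$ a term $c_ix_i^{\alpha_i-1}$ with $c_i\ge0$ and $0<\alpha_i<1$. This models an additional load that consumes the power $c_ix_i^{\alpha_i}$. The new system has at most $2^m$ equilibria with a Hurwitz Jacobian.

## III. Application to Canonical Power Systems

We consider the three classes of models treated in [1].

### A. AC power systems

With ZIP devices, the decoupled reactive power balance reads
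$$V_i\sum_j|B_{ij}|(V_i-V_j)=\mathcal Y_iV_i^2+\kappa_iV_i+q_i ,$$
where $B_{ij}=B_{ji}$ are the line susceptances. Dividing by $V_i$ gives $f(V)=0$ with $w=\kappa$ and $b=-q$. Assumption 1 holds if the network is connected, the $\mathcal Y_i$ are non-positive and not all zero, and no $q_i$ vanishes. There are then at most $2^m$ long-term stable voltage profiles, where $m$ counts the buses with a constant reactive injection $q_i>0$.

### B. MT-HVDC networks

In the model of [1], $w$ is the vector of currents that the voltage-controlled terminals would inject if all other terminals were grounded. Thus $w\ge0$ and $m_*=0$. There is at most one semi-stable equilibrium, as known from [2], and Proposition 3 reaches it along a single path.

### C. DC microgrids

The microgrid model is
$$\begin{aligned}
L_t\dot I_t&=-R_tI_t-V+u,\\
C\dot V&=I_t+\mathcal BI-\mathcal YV-\kappa-\operatorname{stack}(P_i/V_i),\\
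L\dot I&=-\mathcal B^\top V-RI .
\end{aligned}\tag{6}$$
Here $I_t$, $V>0$ and $I$ are the converter currents, bus voltages and line currents, and $\mathcal B$ is the incidence matrix. The matrices $L_t,R_t,C,L,R$ are diagonal and positive definite, and $\mathcal Y$ is diagonal and non-negative. The vectors $u$ and $\kappa$ are constant, and $P_i\ne0$.

The equilibria of (6) correspond one-to-one to those of (1) with
$$A=R_t^{-1}+\mathcal Y+\mathcal BR^{-1}\mathcal B^\top,\qquad b=P,\qquad w=R_t^{-1}u-\kappa .$$
The bound carries over to the physical dynamics, as shown in Appendix E.

**Corollary 1.** For any inductances and capacitances, (6) has at most $2^{m_*}$ Lyapunov stable equilibria. For every $m$, some microgrid (6) with $m$ constant power sources has $2^m$ exponentially stable equilibria.

## IV. A Numerical Example

Take one source and one load, with
$$A=\begin{bmatrix}9&-10\\-10&12\end{bmatrix},\qquad b=\begin{bmatrix}-5\\64\end{bmatrix},\qquad w=\begin{bmatrix}-36\\54\end{bmatrix}.$$
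The first equation gives $10x_2=9x_1-5/x_1+36$, and the second becomes
$$(x_1-1)(x_1-5)(6x_1^2-21x_1+5)=0 .$$
Since $J$ is symmetric and $J_{11}>0$, the sign of $\det J$ decides stability.

| Equilibrium | $\det J$ | Type |
|---|---|---|
| $(5,\,8)$ | $6/5$ | long-term stable |
| $\approx(3.243,\,6.365)$ | negative | unstable |
| $(1,\,4)$ | $12$ | long-term stable |
| $\approx(0.257,\,1.885)$ | negative | unstable |

Exactly two of the four equilibria are stable, as P2 requires. By (3), no enlargement of this network by further loads, within Assumption 1, can have three stable equilibria.

Now keep $A$ and take $b=(-24,8)^\top$ and $w=(10,-12)^\top$. Both vectors have mixed signs, so the uniqueness results of [1]–[3] do not apply. However, $\xi=(0,1)^\top$ passes the test P1. The point $(4,2)$ is an equilibrium with $\det J=5$. It is therefore the only semi-stable equilibrium, and equals $\bar x_{\max}$.

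## V. Conclusions

Under Assumption 1, the number of stable voltage equilibria is bounded in terms of the constant power sources alone. The bound $2^m$ is independent of the topology, the line parameters and the number of loads. It is exact when there are at least as many loads as sources.

For $1\le k<m$ we have not determined the exact maximum. It lies between the largest product in Proposition 2 and $2^m$.

## Appendix A: Technical Facts

We use three standard facts.

**F1** [11, Ch. 6]. For a real matrix $M$ with non-positive off-diagonal entries, the following are equivalent:

- $Mh>0$ for some $h\ge0$ (such an $h$ is necessarily positive);
- all eigenvalues of $M$ have positive real part;
- all principal minors of $M$ are positive;
- $M$ is invertible and $M^{-1}$ has non-negative entries.

Suppose that the eigenvalues of such an $M$ merely have non-negative real part, and let $D$ be diagonal and positive definite. Applying the first two conditions to $M$ plus a small positive multiple of the identity shows that $M+D$ is a nonsingular M-matrix.

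**F2** (degree of holomorphic maps [12]). Let a polynomial map $\mathbb C^n\to\mathbb C^n$ of bounded degree depend continuously on a parameter in a connected set. Suppose that it never vanishes on the boundary of a bounded open set $U$. Then its number of zeros in $U$, counted with multiplicity, is constant. Multiplicities are positive integers, and equal one exactly at zeros with a nonsingular Jacobian.

**F3** [13, Ch. 3, Props. 1.1 and 2.1]. Since $\partial f_i/\partial x_j\ge0$ for $i\ne j$, ordered solutions of (1) remain ordered while both exist. A solution is non-increasing if $f(x(0))\le0$, and non-decreasing if $f(x(0))\ge0$.

We apply F2 to the quadratic polynomials $z_iG_i$. Since $z_iG_i=b_i\ne0$ at $z_i=0$, they have the same zeros as $G$, with the same multiplicities.

Let $A_\tau$ be the matrix $A$ with its off-diagonal entries multiplied by $\tau\in[0,1]$. It is a nonsingular M-matrix, because $A_\tau h\ge Ah>0$.

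**Lemma 1.** For $\tau\in[0,1]$ and $\zeta$ in a bounded set, all zeros of $G(\cdot\,;\tau,\zeta)$ lie in one compact subset of $(\mathbb C\setminus\{0\})^n$. For each $(\tau,\zeta)$ there are $2^n$ zeros, counted with multiplicity.

*Proof.* The quadratic part of $z_iG_i$ is $z_i(A_\tau z)_i$. Suppose that $u\ne0$ and $u_i(A_\tau u)_i=0$ for all $i$. Then the principal submatrix of $A_\tau$ on the support of $u$ is singular, contrary to F1. So there are no zeros at infinity, and Bézout's theorem gives the count.

If a sequence of zeros were unbounded, a subsequence of the pairs $(z/\|z\|,\tau)$ would converge to such a pair $(u,\tau)$. Hence the zeros are bounded. By (4), so are the numbers $b_i/z_i$. ∎

## Appendix B: Counting Zeros in the Upper Half-Planes

**Lemma 2.** Let $\xi$ be a barrier, $\tau\in[0,1]$ and $\zeta\in\mathcal Q$. Then $G(\cdot\,;\tau,\zeta)$ has no zero on $\partial\Omega$. It has exactly $2^{r(\xi)}$ zeros in $\Omega$, counted with multiplicity.

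*Proof.* Let $z\in\partial\Omega$ have nonzero entries. Then $\operatorname{Im}z\ge0$ and $\operatorname{Re}z\ge-\xi$, with equality in at least one entry of one of these inequalities.

If $\operatorname{Im}z_i=0$, then $a_{ii}z_i+b_i/z_i$ is real, whatever the sign of $b_i$. Therefore
$$\operatorname{Im}G_i=\tau\sum_{j\ne i}a_{ij}\operatorname{Im}z_j-\operatorname{Im}\zeta_i<0. \tag{7}$$

If $\operatorname{Re}z_i=-\xi_i$, then $\operatorname{Re}(b_i/z_i)=-b_i\xi_i/|z_i|^2\le\pi_i(\xi)$. Moreover, $\operatorname{Re}(\tau z_j-(1-\tau)\xi_j)\ge-\xi_j$ for all $j$. Using $a_{ij}\le0$ and (2), we obtain
$$\operatorname{Re}G_i\le-(A\xi)_i+\pi_i(\xi)-w_i-\operatorname{Re}\zeta_i<0 .$$

Thus there is no zero on $\partial\Omega$. Intersect $\Omega$ with a ball that contains all zeros for all $\tau$, as Lemma 1 permits. By F2, the number of zeros in $\Omega$ does not depend on $\tau$.

At $\tau=0$ the equations are
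$$a_{ii}z_i+\frac{b_i}{z_i}=\omega_i:=w_i+\sum_{j\ne i}a_{ij}\xi_j+\zeta_i ,$$
and (2) gives
$$\operatorname{Im}\omega_i>0,\qquad \operatorname{Re}\omega_i>-a_{ii}\xi_i+\pi_i(\xi). \tag{8}$$
The two roots $z',z''$ of the $i$th equation are not real, and they satisfy
$$z''=\frac{b_i}{a_{ii}}\,\frac{\overline{z'}}{|z'|^2},\qquad z'+z''=\frac{\omega_i}{a_{ii}} .$$
We count the roots with $\operatorname{Im}z>0$ and $\operatorname{Re}z>-\xi_i$.

*Load.* The imaginary parts of the roots have opposite signs. A root with $\operatorname{Re}z\le-\xi_i$ would give $\operatorname{Re}\omega_i\le-a_{ii}\xi_i$, contrary to (8). So exactly one root counts.

*Exposed source.* The imaginary parts have the same sign and a positive sum. A root with $\operatorname{Re}z\le-\xi_i$ would have $|b_i/z|\le|b_i|/\xi_i=\pi_i(\xi)$, again contrary to (8). So both roots count.

*Source with $\xi_i=0$.* Both imaginary parts are again positive. The real part of $z''$ is a negative multiple of that of $z'$, and their sum is positive by (8). So exactly one root counts.

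Multiplying these numbers gives $2^{r(\xi)}$. ∎

The next lemma shows that each semi-stable equilibrium accounts for at least one of these zeros, even if its Jacobian is singular.

**Lemma 3.** Let $\bar x$ be a semi-stable equilibrium. Let $U\subset\mathbb C^n$ be an open ball centered at $\bar x$, whose closure lies in $\{\operatorname{Re}z>0\}$ and contains no other zero of $f$. There is $\delta>0$ such that $G(\cdot\,;\tau,\zeta)$ has a zero in $U\cap\mathbb H^n$ whenever
$$1-\delta<\tau\le1,\qquad \zeta\in\mathbb H^n,\qquad\|\zeta\|<\delta. \tag{9}$$

*Proof.* The map $G(\cdot\,;1,0)=-f$ does not vanish on the compact set $\partial U$. Choose $\delta\in(0,1)$ so that the same is true of $G(\cdot\,;\tau,\zeta)$ for all parameters in (9).

The other boundary points of $U\cap\mathbb H^n$ satisfy $\operatorname{Im}z\ge0$ and $\operatorname{Im}z_i=0$ for some $i$. They are not zeros, by (7), which uses only $\operatorname{Im}\zeta>0$. The parameter set (9) is convex. By F2, it therefore suffices to find a zero in $U\cap\mathbb H^n$ for one parameter value.

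For small $\varepsilon>0$, put $y_i=\bar x_i+\varepsilon\operatorname{sgn}b_i$. Then $b_i/y_i^2<b_i/\bar x_i^2$ for loads and sources alike. Hence $J(y)-J(\bar x)$ is diagonal and positive definite. By F1, there is $v>0$ with $J(y)v>0$.

Set $z=y+\mathrm i s v$ and $\zeta=-f(z)$. Then $G(z;1,\zeta)=0$, and
$$\operatorname{Im}\zeta=sJ(y)v+O(s^2)>0$$
for small $s>0$. Taking first $\varepsilon$ and then $s$ small enough also gives $z\in U\cap\mathbb H^n$ and $\|\zeta\|<\delta$. ∎

## Appendix C: Proofs of Propositions 1 and 3

### Proof of Proposition 1

*The counts.* By Lemma 1, $f$ has at most $2^n$ complex zeros. Choose pairwise disjoint balls $U$ as in Lemma 3 around the semi-stable equilibria. Take a barrier with $r(\xi)=m_*$, and one $\zeta\in\mathcal Q$ that is small enough for all these balls. Each set $U\cap\mathbb H^n$ lies in $\Omega$ and contains a zero of $G(\cdot\,;1,\zeta)$. Lemma 2 now gives (3).

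*Behavior of solutions.* For all large $\mu$ we have $f(\mu h)<0$. A solution with $x(0)<\mu h$ stays below $\mu h$, because at a first contact in coordinate $i$ it would have $\dot x_i\le f_i(\mu h)<0$. Thus every solution is bounded, and along it $|\dot x_i+b_i/x_i|\le W$ for some constant $W>0$.

A source coordinate increases whenever $x_i<|b_i|/W$, so it stays away from zero. If a load coordinate ever falls below $b_i/(2W)$, then $\frac{d}{dt}x_i^2\le-b_i$ from that time on, and $t_f<\infty$. Consequently, a solution with $t_f=\infty$ is bounded below by a positive vector.

If $t_f<\infty$, the solution leaves every compact subset of the positive orthant. So $\liminf_{t\to t_f}x_i(t)=0$ for some $i$, which must be a load. This coordinate eventually decreases, and hence $x_i\to0$ and $\dot x_i\to-\infty$.

*The alternative.* Let $x^\mu(\cdot)$ be the solution that starts at $\mu h$. For large $\mu$ it is non-increasing, by F3. If some solution has $t_f=\infty$, then $x^\mu$ lies above it for large $\mu$. In that case $x^\mu$ exists for all times and converges to an equilibrium. Hence the absence of equilibria implies s.1).

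Suppose now that equilibria exist. For every large $\mu$, the solution $x^\mu$ lies above all of them. Its limit is therefore the greatest equilibrium $\bar x_{\max}$. A solution with $x(0)\ge\bar x_{\max}$ lies between $\bar x_{\max}$ and some $x^\mu$, so it exists for all times and converges to $\bar x_{\max}$.

*Semi-stability of $\bar x_{\max}$.* Suppose that it fails. By the Perron–Frobenius theorem, $\nabla f(\bar x_{\max})v=\lambda v$ for some $\lambda>0$ and some nonzero $v\ge0$. Put $y=\bar x_{\max}+sv$ with small $s>0$.

If $v_i>0$, then $f_i(y)=s\lambda v_i+O(s^2)>0$. If $v_i=0$, then $f_i(y)=s\lambda v_i=0$, because $f_i$ is affine in the other coordinates. By F3, the solution starting at $y$ is non-decreasing. It cannot converge to $\bar x_{\max}$, which is a contradiction.

*The case $m=n$.* Since there is no load, s.1) is impossible. Any two equilibria $x,y$ satisfy
$$\big[A+\operatorname{diag}\big(|b_i|/(x_iy_i)\big)\big](x-y)=0,$$
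and this matrix is nonsingular by F1. ∎

### Proof of Proposition 3

For each $\tau$, the function
$$\det\frac{\partial G}{\partial z}=\det\big(A_\tau-\operatorname{diag}(b_i/z_i^2)\big)$$
is holomorphic in $z$. It is not identically zero, since it tends to $\det A_\tau>0$ as all $|z_i|\to\infty$. The pairs $(z,\tau)$, $0\le\tau<1$, at which it vanishes thus form a semi-algebraic set of real dimension at most $2n-1$.

The image of this set under $(z,\tau)\mapsto G(z;\tau,0)/(1-\tau)$ is semi-algebraic of dimension at most $2n-1$. It therefore has measure zero in $\mathbb C^n$. For $\zeta\in\mathcal Q$ outside this image, all solutions of (5) are nonsingular.

**I)** By Lemma 2, there are exactly $2^{r(\xi)}$ solutions in $\Omega$ for each $\tau<1$. By the implicit function theorem, they depend smoothly on $\tau$. They remain in a compact set by Lemma 1, and do not meet $\partial\Omega$ by Lemma 2. So they form paths defined on all of $[0,1)$.

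**II)** The accumulation points of a path as $\tau\to1$ form a nonempty connected subset of the finite zero set of $f$. Hence the path converges.

Let $\bar x$ be semi-stable and let $U$ be as in Lemma 3. For every $\tau<1$ close to $1$, some path lies in $U\cap\mathbb H^n$. There are finitely many paths, so one of them has its limit in $\overline U$. That limit is $\bar x$.

**III)** A real positive limit is an equilibrium. Conversely, in case s.2) the equilibrium $\bar x_{\max}$ is semi-stable, so it is a limit by II). ∎

## Appendix D: Proof of Proposition 2

We first build a star with one load, $q\ge0$ sources and at least $q+1$ long-term stable equilibria. For $j=1,\dots,q$, put
$$g_j=\frac1{j^2}-\frac1{(j+1)^2},\qquad t_j=\frac{2j(j+1)}{2j+1}\in(j,j+1),$$
so that $g_jt_j=2/j-2/(j+1)$. Denote the load voltage by $v$. For $\varepsilon,p>0$, consider
$$f_0=-v-\frac1v+\sum_jg_jx_j+2+\varepsilon,\qquad f_j=g_j(v-t_j-x_j)+\frac p{x_j}.$$
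This system has the form (1) with a symmetric matrix $A$. The row sums of $A$ are zero at the sources and $(q+1)^{-2}$ at the load, so $A$ is positive definite.

The positive solution of $f_j=0$ is
$$X_j(v)=\tfrac12\Big(v-t_j+\sqrt{(v-t_j)^2+4p/g_j}\Big).$$
The equilibria thus correspond to the positive zeros of
$$\Phi_p(v)=v+\frac1v-2-\varepsilon-\sum_jg_jX_j(v).$$
The source block of $J$ is diagonal and positive definite. Its Schur complement is
$$1-\frac1{v^2}-\sum_j\frac{g_j^2}{g_j+p/X_j^2}=\Phi_p'(v).$$
So each zero with $\Phi_p'>0$ gives a long-term stable equilibrium.

As $p\to0$, $X_j(v)$ tends to $\langle v-t_j\rangle$ in $C^1$ on compact sets that avoid $t_j$. Near each integer $l\in\{1,\dots,q+1\}$, the sum telescopes and the limit of $\Phi_p$ is
$$\Phi_0(v)=v+\frac1v-2-\varepsilon-\sum_{j<l}g_j(v-t_j)=\frac{(v-l)^2}{l^2v}-\varepsilon .$$
For small $\varepsilon$, this function has a zero with positive derivative just to the right of each $l$. Fix such an $\varepsilon$. These $q+1$ zeros persist for small $p>0$.

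Now take $k$ disjoint stars with $q=m_1,\dots,m_k$. Together they have at least $\prod_j(m_j+1)$ long-term stable equilibria. Join their centers in a path by lines of conductance $\eta>0$, and add $\eta$ to every diagonal entry of $A$. The new matrix has all the required properties. For small $\eta$, the equilibria persist and remain long-term stable, by the implicit function theorem.

If $k\ge m$, choose all $m_j\in\{0,1\}$ and use (3) to obtain (i). The choice $k=1$ gives (ii). ∎

## Appendix E: Proofs of P2, P3 and Corollary 1

**Proof of P2.** By Lemma 1, the $2^n$ equilibria are all the complex zeros of $f$, and they are simple. For $\zeta=s(1+\mathrm i)\mathbf 1$ with small $s>0$, the zeros of $G(\cdot\,;1,\zeta)$ are therefore the $2^n$ simple zeros
$$\bar x+s(1+\mathrm i)J(\bar x)^{-1}\mathbf 1+O(s^2).$$
Apply Lemma 2 with the barrier $\mu h$, which exposes all sources. It places $2^m$ of these zeros in $\mathbb H^n$.

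Along some sequence $s\to0$, they come from the same $2^m$ equilibria. These satisfy $J(\bar x)^{-1}\mathbf 1\ge0$, so they are long-term stable by F1. By (3), there are no others. ∎

**Proof of P3.** Suppose that there are $2^m+1$ equilibria with a Hurwitz Jacobian. For $x>0$ and $0<\alpha<1$,
$$x^{\alpha-1}=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{s^{\alpha-1}}{x+s}\,ds .$$
So each term $c_ix_i^{\alpha_i-1}$ can be approximated, in $C^1$ on compact sets, by a finite sum of terms $\beta/(x_i+s)$ with $\beta,s>0$. Fix approximations so accurate that the $2^m+1$ equilibria persist with Hurwitz Jacobians.

Replace each term $-\beta/(x_i+s)$ in the $i$th equation by $g(y-x_i-s)$, where $y$ is a new load node with
$$\dot y=g(x_i+s-y)-\beta/y .$$
The enlarged system has the form (1) and still has $m$ sources.

We use the following consequence of F1 and the block inversion formula. A matrix with non-positive off-diagonal entries is a nonsingular M-matrix if some principal block and its Schur complement both are. In the enlarged network matrix, the new block is $g$ times the identity, and its Schur complement is $A$. So Assumption 1 holds.

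For large $g$, the equation $\dot y=0$ has a root $y(x_i)$ that tends to $x_i+s$ in $C^1$ on compact sets as $g\to\infty$. It contributes $-\beta/y(x_i)$ to the $i$th equation. Hence the $2^m+1$ equilibria persist, with Hurwitz Jacobians, in the system obtained by eliminating the new nodes.

At the corresponding equilibria of the enlarged system, the new block of $J$ is diagonal with entries $g-\beta/y^2>0$. Its Schur complement is minus the Jacobian just considered. All these equilibria are thus long-term stable, which contradicts (3). ∎

**Proof of Corollary 1.** Let $\bar V$ be the voltage at an equilibrium of (6). For real $s\ge0$, define the symmetric matrix
$$Y(s)=sC+\mathcal Y+(R_t+sL_t)^{-1}+\mathcal B(R+sL)^{-1}\mathcal B^\top-\operatorname{diag}(P_i/\bar V_i^2).$$
Then $Y(0)=J(\bar V)$, and $Y(s)$ is positive definite for large $s$. If $\bar V$ is not semi-stable, the least eigenvalue of $Y(s)$ changes sign. So $Y(s)v=0$ for some $s>0$ and $v\ne0$. The vector
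$$\big(-(R_t+sL_t)^{-1}v,\ \ v,\ \ -(R+sL)^{-1}\mathcal B^\top v\big)$$
is an eigenvector of the linearization of (6) with eigenvalue $s$, and the equilibrium is unstable. The first claim now follows from (3).

For the second claim, take a system from Proposition 2(i). Its matrix is a weighted Laplacian plus a positive diagonal matrix, so it arises from (6) with $\mathcal Y=0$ and a suitable $\kappa$. Fix $L_t$ and $L$, and let all capacitances equal $c$.

For large $c$, the linearization is singularly perturbed. Its fast matrix is $-\operatorname{diag}(L_t^{-1}R_t,L^{-1}R)$, and its reduced matrix in the time $t/c$ is $-J(\bar V)$. Both are Hurwitz at each of the $2^m$ long-term stable equilibria. Hence the full linearization is Hurwitz at each of them for large $c$ [14, Ch. 2]. ∎
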